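# The Scree Plot of Normal Noise in Projection-Pursuit Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Ruiz-Gazen (2005) estimate principal components by maximizing a robust scale over the directions of the observations. We ask which eigenvalues this method reports for noise, and obtain counterparts of the classical laws of Anderson and of Marchenko and Pastur.

First take spherical normal data in a fixed dimension $p\ge2$, and a uniformly asymptotically linear scale. The eigenvalues then have a log-concave limit density. Unless the scale is fully efficient, their sum has an upward asymptotic bias of order $n^{-1/2}$. For smooth scales we give a formula for the density. If such a scale is not fully efficient, the density vanishes at ties like the *square root* of the Vandermonde determinant.

Next take normal data with a well-conditioned covariance matrix, and $p$ at least proportional to $n$. For the MAD and $Q_n$ we find the limiting scree plot explicitly, apart from a vanishing fraction of the components. It is governed by a bias curve of the scale under point contamination, although the data are clean. For spherical data it falls when $p\ll n^2$, but starts by rising when $p\gg n^2$.

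**Key words:** Bias curve, Level repulsion, Log-concavity, Principal Components Analysis, Projection-Pursuit, Robustness.

**AMS subject classifications:** 62H25, 62G35, 60B20

## 1 Introduction

The eigenvalues produced by a Principal Components Analysis (PCA) are spread out even when the population eigenvalues are all equal. A scree plot must therefore be compared with what noise alone would give. For classical PCA there are two such references. In fixed dimension, Anderson (1963) showed that the standardized eigenvalues of a spherical normal sample have a limit density proportional to
$$\prod_{j<l}(e_j-e_l)\,\exp\Big(-\sum_k e_k^2/4\Big),\qquad e_1\ge\dots\ge e_p. \tag{1.1}$$
When the dimension grows with the sample size, the reference is the law of Marchenko and Pastur (1967).

The Projection-Pursuit (PP) approach of Li and Chen (1985) is based on a robust scale $S_n$. Given $x_1,\dots,x_n\in\mathbb R^p$, it sets
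$$\hat v_k=\operatorname*{argmax}_{\|a\|=1,\ a\perp \hat v_1,\dots,\hat v_{k-1}}S_n(a^tx_1,\dots,a^tx_n),\qquad \hat\lambda_k=S_n^2(\hat v_k^tx_1,\dots,\hat v_k^tx_n), \tag{1.2}$$
and $\hat C=\sum_k\hat\lambda_k\hat v_k\hat v_k^t$. We call this the *exact* estimator. The *simple* estimator of Croux and Ruiz-Gazen (2005) searches a finite set instead. The observations are centered at a location estimate $\hat\mu$ and projected on the orthogonal complement of $\hat v_1,\dots,\hat v_{k-1}$. The nonzero projections, normalized, are the candidates in (1.2).

The asymptotic variances of Croux and Ruiz-Gazen (2005), and the asymptotic normality proved by Cui, He and Ng (2003), concern distinct eigenvalues in fixed dimension. In high dimension, Croux, Filzmoser and Oliveira (2007) found that the simple estimator degenerates. An observation that has supplied a direction has score zero on all later components, so a 50% breakdown scale vanishes after about $n/2$ steps. To our knowledge, neither the counterpart of (1.1) nor the shape of the scree plot before this collapse has been determined.

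Section 2 reduces the fixed-dimensional problem to a Gaussian process. Section 3 gives the joint limit density, which is the same for both estimators. Section 4 treats the simple estimator in high dimension, and Section 5 works out the spherical case. Section 6 concludes. All proofs are in the Appendix.

## 2 The Limit Process

In Sections 2 and 3, $p\ge2$ is fixed and the data are spherical normal. By equivariance we take $x_i\sim N(0,I_p)$. Let $\Omega$ be the unit sphere, let $S(\Phi)=1$, and put $\psi=2\,\mathrm{IF}(\cdot\,;S,\Phi)$, assumed even, centered and square integrable under $\Phi$. We use the following condition.

**(A)** Uniformly in $a\in\Omega$,
$$Z_n(a):=\sqrt n\,\big(S_n^2(a^tx_1,\dots,a^tx_n)-1\big)=n^{-1/2}\sum_i\psi(a^tx_i)+o_P(1),$$
and $Z_n$ converges weakly, in the supremum norm, to a Gaussian process $Z$ with continuous paths.

For the standard deviation, the Median Absolute Deviation (MAD), biweight M-scales and the $Q_n$ of Rousseeuw and Croux (1993), this is the usual linearization. Uniformity holds because the function classes involved are Vapnik–Chervonenkis classes (see Arcones and Giné 1993 for the U-process behind $Q_n$).

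Let $c_m$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then
$$E\,Z(a)Z(b)=\xi(a^tb),\qquad \xi(t)=\sum_{m=2,4,\dots}c_m^2t^m.$$
Scale equivariance and Le Cam's third lemma give $\int\psi(y)(y^2-1)\,d\Phi(y)=2$, so $c_2^2=2$. The Gaussian efficiencies of Croux and Ruiz-Gazen (2005) are $2/\xi(1)$ for the eigenvalues and $4/\xi'(1)$ for the eigenvectors. We call $S$ *fully efficient* if $\xi(t)=2t^2$. A bounded influence function excludes this.

A *frame* of $Z$ is an orthogonal matrix $V=(v_1,\dots,v_p)$ in which each $v_k$ maximizes $Z$ among the unit vectors orthogonal to its predecessors. Put $e_k=Z(v_k)$.

**Proposition 1.** *Under (A), the frame of $Z$ is almost surely unique up to signs. For the exact estimator, and for the simple estimator with any consistent $\hat\mu$,*
$$\sqrt n(\hat\lambda_k-1)_{k\le p}\to e=(e_1,\dots,e_p),\qquad \sqrt n(\hat C-I)\to V\operatorname{diag}(e)V^t$$
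*in distribution. With random signs, $V$ is uniform on the orthogonal group and independent of $e$.*

Once uniqueness is known, this reduction is routine. The problem is to find the law of $e$. Note that $e_2,\dots,e_p$ are in general discontinuous functions of $Z$.

## 3 Joint Distribution in Fixed Dimension

Let $u_1,\dots,u_p$ be the standard basis, and $\Omega_j$ the unit sphere of $\operatorname{span}(u_j,\dots,u_p)$. The even continuous functions having the identity as a frame form a convex cone,
$$\mathcal K=\{f:\ f(a)\le f(u_j)\text{ for all }a\in\Omega_j\text{ and all }j\}.$$
For $f\in C^2(\Omega)$, let $A_j(f)$ be minus the Riemannian Hessian of $f|_{\Omega_j}$ at $u_j$, and put
$$w(f)=1_{\mathcal K}(f)\prod_{j<p}\det A_j(f).$$

We call $S$ *smooth* if $\xi'''(1)=\int(\psi''')^2d\Phi<\infty$. This holds for $Q_n$ and the biweight, but not for the MAD. For smooth $S$, let $Y$ be the process $Z$ conditioned on $\partial_lZ(u_j)=0$ for all $j<l$. Finally, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, where $\sigma^2=\xi(1)=4\,\mathrm{ASV}(S,\Phi)$.

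**Theorem 1.** *Under (A), the vector $e$ has a density $J(e)\prod_k\varphi_\sigma(e_k)$ with $J$ log-concave. If $S$ is also smooth, then*
$$J(e)=\kappa\,E\big[w(Y)\mid Y(u_k)=e_k,\ k\le p\big],\qquad \kappa=\big(2\pi\xi'(1)\big)^{-p(p-1)/4}\prod_{d=1}^p\frac{\pi^{d/2}}{\Gamma(d/2)}. \tag{3.1}$$

For the standard deviation, $Y(a)=\sum_ke_ka_k^2$ and $A_j=2\operatorname{diag}(e_j-e_l)_{l>j}$, so (3.1) gives (1.1). The proof carries the change of variables behind Weyl's integration formula beyond quadratic forms. For a single maximizer, the corresponding device is the Kac–Rice formula (Azaïs and Wschebor 2009).

**Corollary 1.** *Under (A), $\operatorname{Cov}(e)\preceq4\,\mathrm{ASV}(S,\Phi)\,I_p$. Moreover $E\sum_ke_k>0$, unless $S$ is fully efficient.*

Thus the variance formula for distinct eigenvalues survives at sphericity as an upper bound. The centering does not survive: for a scale with bounded influence, the limit law of $\sqrt n(\hat C-I)$ has a positive multiple of $I$ as its mean.

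The product in (1.1) makes classical eigenvalues repel each other. Smooth robust scales all give the same weaker repulsion.

**Theorem 2.** *Assume (A), and let $S$ be smooth and not fully efficient. For every $M$ there are $0<c<C<\infty$ such that*
$$c\prod_{j<l}(e_j-e_l)^{1/2}\le J(e)\le C\prod_{j<l}(e_j-e_l)^{1/2}$$
*whenever $M\ge e_1\ge\dots\ge e_p\ge-M$. For each $k<p$, $P(e_k-e_{k+1}\le s)$ is of exact order $s^{3/2}$ as $s\downarrow0$.*

The classical order is $s^2$. Hence no rescaling of (1.1) by an efficiency factor gives the correct law, however close the efficiency is to one.

## 4 The Simple Estimator in High Dimension

Now let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$, with $n\to\infty$. We assume:

**(B)** $\liminf p/n>0$, and the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. The center $\hat\mu$ is the $L_1$-median or the sample mean.

There is no upper bound on $p$. For $0\le k<p$, define $t_k\ge0$, $\tau_k$ and $r_k$ by
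$$\operatorname{tr}(I+t_k\Sigma)^{-1}=p-k,\qquad \tau_k=\operatorname{tr}\Sigma(I+t_k\Sigma)^{-1},\qquad r_k=\frac{\operatorname{tr}\Sigma^2(I+t_k\Sigma)^{-2}}{\operatorname{tr}\Sigma(I+t_k\Sigma)^{-2}}.$$
The matrix $(I+t_k\Sigma)^{-1}$ is known to approximate the expected projection orthogonal to $k$ *independent* centered observations (Dereziński, Liang, Liao and Mahoney 2020). Here the observations are selected by the algorithm, and the center is estimated.

We write $a_k\approx b_k$ if, for every $\eta>0$, the number of $k<\min(n,p)$ with $|a_k-b_k|>\eta$ is $o_P(n)$. Let $F_k$ be the empirical distribution of the scores $\hat v_k^t(x_i-\hat\mu)$, let $\Delta_y$ be the point mass at $y$, and let $d_K$ be the Kolmogorov distance.

**Theorem 3.** *Assume (B), and run the simple estimator with any projection index. Then $\hat v_k^t\Sigma\hat v_k\approx r_k$, and there are random $\theta_k$ such that*
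$$d_K\Big(F_k,\ \frac kn\Delta_0+\Big(1-\frac kn\Big)N(-\theta_k,r_k)\Big)\approx0,\qquad \frac{(n-k)\,\theta_k}{\sqrt{\tau_k}}\approx1.$$

The first assertion says that, to first order, no index finds directions of larger variance than a random ordering of the observations would.

The shift $\theta_k$ comes from the centering. The observation that supplies $\hat v_k$ has a score near $\sqrt{\tau_k}$, and the $n-k$ unused observations must balance it. The used observations remain at zero and act as a cluster of outliers. Define
$$b_S(\varepsilon,y)=S\big((1-\varepsilon)\Phi+\varepsilon\Delta_y\big).$$

**Corollary 2.** *Under (B), the simple estimator based on the MAD or on $Q_n$ satisfies*
$$\hat\lambda_k\approx r_k\;b_S^2\Big(\frac kn,\ \frac{\sqrt{\tau_k/r_k}}{n-k}\Big).$$

## 5 Example

For $\Sigma=I$ we have $r_k=1$ and $\tau_k=p-k$. If $\sqrt p/n\to\omega\in[0,\infty]$, the limiting scree plot is
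$$\varepsilon=k/n\ \longmapsto\ b_S^2\big(\varepsilon,\ \omega/(1-\varepsilon)\big),$$
where $b_S(\varepsilon,\infty)$ denotes the limit as $y\to\infty$.

For $\omega=0$ this is the squared implosion bias curve of the scale (cf. Rousseeuw and Croux 1993). For the MAD and $\varepsilon<1/2$,
$$b_{\rm MAD}(\varepsilon,0)=\Phi^{-1}\Big(\frac{3-4\varepsilon}{4-4\varepsilon}\Big)\Big/\Phi^{-1}(3/4).$$
For $\omega=\infty$ the MAD follows its explosion curve instead. The limit grows without bound as $\varepsilon\uparrow1/2$, and is zero beyond. For $Q_n$ and $\varepsilon<1/2$,
$$b_Q(\varepsilon,\infty)=\Phi^{-1}\Big(\frac12+\frac{1-4\varepsilon^2}{8(1-\varepsilon)^2}\Big)\Big/\Phi^{-1}(5/8),$$
which peaks at $k=n/4$.

Table 1: Limiting scree plot of the simple estimator when $p\ge n$ and all population eigenvalues equal 1.

| $k/n$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| MAD, $p\ll n^2$ | 0.76 | 0.53 | 0.29 | 0.10 |
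| MAD, $p\gg n^2$ | 1.31 | 1.91 | 3.38 | 8.29 |
| $Q_n$, $p\ll n^2$ | 0.81 | 0.59 | 0.34 | 0.12 |
| $Q_n$, $p\gg n^2$ | 1.42 | 1.77 | 1.75 | 1.00 |

Between these extremes, the initial slope of the curve is $2\,\mathrm{IF}(\omega;S,\Phi)$, at continuity points of the influence function. For the MAD the slope changes sign at $p/n^2=\Phi^{-1}(3/4)^2\simeq0.455$.

## 6 Conclusion

We have obtained two reference laws for robust PP eigenvalues at normal models. In fixed dimension, the limit law at sphericity is log-concave, and smooth robust scales halve the classical repulsion exponent. In high dimension, the simple estimator creates its own contamination, and its scree plot records how the scale responds.

Three cases are not covered: the repulsion exponent of nonsmooth scales, the range $1\ll p\ll n$, and individual components in high dimension, since Theorem 3 allows $o_P(n)$ exceptions.

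## 7 Appendix

The positive constants $c,C$ may change from line to line.

**Proof of Theorem 1 and Proposition 1:** The matrices $A_j(f)$ are linear in $f$ and positive semidefinite on $\mathcal K$. Hence $w$ is log-concave, and
$$w(f+h)\ge w(f)\qquad\text{for }h\in\mathcal K\cap C^2. \tag{7.1}$$

Call $f\in\mathcal K$ *strict* if, for each $j$, its only maximizers on $\Omega_j$ are $\pm u_j$. For $d_1>\dots>d_p$ put $h_d(a)=\sum_k d_ka_k^2$. Then $f+h_d$ is strict for every $f\in\mathcal K$.

Let $\mathcal L$ be the space of even $f\in C^2(\Omega)$ with $\partial_lf(u_j)=0$ for $j<l$. For $f\in\mathcal L$ and $a\in\Omega_j$,
$$|f(a)-f(u_j)|\le C\|f\|_{C^2}(1-a_j^2),\qquad h_d(u_j)-h_d(a)\ge c(1-a_j^2).$$
So $h_d$ is interior to the cone $\mathcal K\cap\mathcal L$ in $\mathcal L$. It follows that interior points are strict, and that a line in direction $h_d$ meets the boundary at most once. Since $c_2\neq0$, the function $h_d$ lies in the Cameron–Martin space of $Y$. Therefore, whenever $Y$ has $C^2$ paths,
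$$P\big(Y\in\partial(\mathcal K\cap\mathcal L)\big)=0. \tag{7.2}$$

For smooth $S$, differentiating $\xi(a^tb)$ shows that the values $Z(u_k)$ and the pairs $(\partial_lZ(u_j),\partial_jZ(u_l))$, $j<l$, are all independent. Each value has variance $\xi(1)$. Each pair has variances $\xi'(1)$ and covariance $\xi''(0)=4$.

*Polynomial $\xi$.* Here $Z$ is a standard normal vector in a finite-dimensional Hilbert space $\mathcal H$ of polynomials on $\mathbb R^p$, on which rotations act isometrically. The functionals $\partial_lf(u_j)/\sqrt{\xi'(1)}$, $j<l$, are orthonormal coordinates on the orthogonal complement of $\mathcal L\cap\mathcal H$.

We compute the Jacobian of the map $(V,f)\mapsto f\circ V^{-1}$ from $O(p)\times(\mathcal L\cap\mathcal H)$ to $\mathcal H$. By invariance it suffices to take $V=I$. Write a skew matrix $R$ as $Ru_j=\sum_{l>j}\gamma_{jl}u_l-\sum_{i<j}\gamma_{ij}u_i$. For $j<l$,
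$$\frac d{ds}\,\partial_l(f\circ e^{sR})(u_j)\Big|_{s=0}=u_l^t\nabla^2f(u_j)Ru_j+\nabla f(u_j)^tRu_l.$$
Since $f\in\mathcal L$, this equals
$$\sum_{l'>j}\partial_l\partial_{l'}f(u_j)\,\gamma_{jl'}-\partial_jf(u_j)\,\gamma_{jl}=-\big(A_j(f)\gamma_{j\cdot}\big)_l$$
plus terms in $\gamma_{i\cdot}$ with $i<j$. The derivative is thus block triangular, and the Jacobian is $\xi'(1)^{-p(p-1)/4}\prod_j|\det A_j(f)|$.

In the coordinates $\gamma_{jl}$, the volume of $O(p)$ is $\prod_{d\le p}2\pi^{d/2}/\Gamma(d/2)$. For Borel $F\ge0$, the area formula now gives
$$E\sum_{V\text{ a frame of }Z}F(Z\circ V)=2^p\kappa\,E[F(Y)w(Y)].$$
By (7.2), almost surely every $Z\circ V$ is strict, so the frame is unique up to signs. With random signs, $W=Z\circ V$ satisfies
$$E\,F(W)=\kappa\,E[F(Y)w(Y)]. \tag{7.3}$$

Write $Y(a)=Y_0(a)+\sum_kY(u_k)\xi(a_k)/\xi(1)$, where $Y_0$ is independent of the values $Y(u_k)$. Then (7.3) gives (3.1), in the form
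$$J(e)=\kappa\,E\,w\Big(Y_0+\sum_ke_k\xi(a_k)/\xi(1)\Big).$$
This is log-concave by Prékopa's theorem. Also $\sum_k\xi(a_k)\in\mathcal K$, because $\xi(t)\le\xi(1)t^2$. By (7.1),
$$s\mapsto J(e+s\mathbf 1)\ \text{ is nondecreasing},\qquad \mathbf 1=(1,\dots,1). \tag{7.4}$$

Finally, (7.1), (7.3) and a translation give
$$E\,F(W+h_d)\le E\big[F(W)\,e^{\langle W,h_d\rangle-\|h_d\|^2/2}\big]\le C_d\,\big(E\,F(W)^2\big)^{1/2}. \tag{7.5}$$
Indeed, $\langle W,h_d\rangle$ involves only the quadratic part of $W$, whose norm equals that of the quadratic part of $Z$. In particular $C_d$ does not depend on the $c_m$ with $m\ge4$.

*General $\xi$.* Write $Z$ as a sum of independent processes with covariances $c_m^2(a^tb)^m$. By the Itô–Nisio theorem, the partial sums $Z^{(N)}$ converge uniformly almost surely. Let $V^{(N)}$ be their frames. Along a subsequence, $(Z^{(N)},V^{(N)})$ converges in law to some $(Z,V)$, and $W=Z\circ V\in\mathcal K$.

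The outer inequality in (7.5) passes to the limit for bounded continuous $F\ge0$. Hence the law of $W+h_d$ is absolutely continuous with respect to that of $W$. Let $B$ be the set of nonstrict members of $\mathcal K$. The sets $B+sh_d$, $s>0$, are disjoint, so one of them is null for $W$. For this $s$,
$$P(W\in B)=P(W+sh_d\in B+sh_d)=0.$$
This proves uniqueness of the frame, and hence $e^{(N)}\to e$ in law.

Likewise, the law of $e+d$ is absolutely continuous with respect to that of $e$ for an open set of $d$. So $e$ is not carried by a hyperplane. Such a weak limit of log-concave laws has a log-concave density, and the densities converge almost everywhere (Borell 1974; Cule and Samworth 2010, Proposition 2). Thus $J$ exists, is log-concave and satisfies (7.4).

If $S$ is smooth, the derivatives of $Z-Z^{(N)}$ on $\Omega$ up to order three have variances at most $C\sum_{m>N}m^3c_m^2\to0$. By Gaussian moment bounds and the Sobolev embedding, all moments of $\|Z-Z^{(N)}\|_{C^2}$ tend to zero. The same holds for
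$$Y(a)=Z(a)-\sum_{j<l}\partial_lZ(u_j)\,\xi'(a_j)a_l/\xi'(1)$$
and its analogue $Y^{(N)}$. The function $w$ has polynomial growth, and by (7.2) it is almost surely continuous on $\mathcal L$ at $Y$. So (7.3) passes to the limit, which gives (3.1).

*The estimators.* For each $\eta>0$, the directions of the $x_i-\hat\mu$ form an $\eta$-net of $\Omega$ with probability tending to one. Their normalized projections then form a $2\eta$-net of the unit sphere of every subspace. By asymptotic equicontinuity, each $\hat v_k$ of the simple estimator therefore maximizes $Z_n$ on its feasible sphere up to $o_P(1)$. The same is trivially true for the exact estimator.

Under an almost sure representation, every limit point of $(\hat v_1,\dots,\hat v_p)$ is then a frame of $Z$. Uniqueness gives the stated convergence. Rotation invariance of $Z$ gives the last assertion of Proposition 1. □

**Proof of Corollary 1:** A Gaussian density multiplied by a log-concave factor has covariance at most that of the Gaussian (Brascamp and Lieb 1976). This gives the first claim.

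Write $e=\bar e\mathbf 1+e^\perp$, with $e^\perp\perp\mathbf 1$. By (7.4), given $e^\perp$, the density of $\bar e$ is that of $N(0,\sigma^2/p)$ times a nondecreasing function. Thus $E\bar e\ge0$, and equality forces $\bar e$ to be $N(0,\sigma^2/p)$ and independent of $e^\perp$. In that case, for some $C$ and all $s$,
$$P(e_1\le-s)\ge\tfrac12P(\bar e\le-s-C).$$
But $e_1$ is at least the average of $Z$ over $\Omega$. This average is centered normal with variance $E\,\xi(a_1)$, for $a$ uniform on $\Omega$. Unless $S$ is fully efficient, $E\,\xi(a_1)<\xi(1)E\,a_1^2=\sigma^2/p$. Letting $s\to\infty$ gives a contradiction. □

**Proof of Theorem 2:** Norms of functions are $C^2$ norms, and $\nu=p(p-1)/2$. The variables $G_{jl}=\partial_jY(u_l)$, $j<l$, are independent centered normals, with variance $\xi'(1)-16/\xi'(1)>0$. Given the values $Y(u_k)=e_k$, Gaussian regression gives
$$Y=U+\sum_ke_k\xi(a_k)/\xi(1)+\sum_{j<l}G_{jl}g_{jl}.$$
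Here the $g_{jl}\in C^2$ are fixed. The process $U$ is independent of $G$, and is distributed as $Z$ conditioned to vanish to first order at every $u_k$.

*Upper bound.* Suppose $Y\in\mathcal K$. The function $e_j-Y$ is nonnegative on the great circle through $u_j$ and $u_l$. Taylor's formula at $u_l$ gives
$$G_{jl}^2\le C\|Y\|(e_j-e_l).$$
Combined with $\|Y\|\le\|U\|+C(\|e\|+\|G\|)$, this yields $\|Y\|\le C(\|U\|+\|e\|)$. Now $w(Y)\le C\|Y\|^\nu$, and $G$ has a bounded density. Integrating first over $G$ and then over $U$,
$$J(e)\le C(1+\|e\|)^{3\nu/2}\prod_{j<l}(e_j-e_l)^{1/2} \tag{7.6}$$
for all ordered $e$.

*Lower bound.* Choose $m\ge4$ with $c_m\ne0$, and put
$$f_e(a)=\sum_k(e_k+M+1)a_k^m-(M+1)\|a\|^m.$$
On $\Omega$ this function has value $e_k$ and zero gradient at $u_k$. So $f_e-\sum_k e_k\xi(a_k)/\xi(1)$ belongs to the Cameron–Martin space of $U$, with norm bounded in terms of $M$. For fixed $\eta>0$, the event
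$$\Big\|U+\sum_ke_k\xi(a_k)/\xi(1)-f_e\Big\|\le\eta,\qquad |G_{jl}|\le\eta\,(e_j-e_l)^{1/2}\quad(j<l)$$
therefore has probability at least $c\prod_{j<l}(e_j-e_l)^{1/2}$. It suffices to show that $w(Y)\ge1$ on this event when $\eta$ is small.

Take $a\in\Omega_j$, let $|a_l|$ be its largest absolute coordinate, and put $s^2=1-a_l^2$. Since $\sum_ka_k^m\le a_l^2$ and $a_l^2\ge1/p$,
$$e_j-f_e(a)=(e_j+M+1)\Big(1-\sum_ka_k^m\Big)+\sum_{k\ge j}(e_j-e_k)a_k^m\ \ge\ s^2+p^{-m/2}(e_j-e_l).$$
The even function $Y-f_e$ has norm at most $C\eta$ and vanishes at $u_l$. Its gradient there along $\Omega_j$ has only the components $G_{il}$, $j\le i<l$. Hence
$$|Y(a)-f_e(a)|\le C\eta\big((e_j-e_l)^{1/2}s+s^2\big).$$
For small $\eta$ we obtain $e_j-Y(a)\ge s^2/2$. This shows that $Y\in\mathcal K$, and taking $a$ near $u_j$ shows that $A_j(Y)\succeq I$.

The order $s^{3/2}$ for the gaps follows by integrating the lower bound over a bounded set, and (7.6) against the Gaussian factor. □

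**Proof of Theorem 3:** It suffices to treat $k\le q=[(1-\delta)\min(n,p)]$ for an arbitrary fixed $\delta>0$. The simple estimator applies Gram–Schmidt to the centered observations in some data-dependent order. We prove the conclusions simultaneously for all $n!$ orders.

*Singular values.* Let $X$ have columns $y_i=x_i-\bar x$. Any $q$ of these columns form a matrix distributed as $\Sigma^{1/2}G(I_q-\mathbf 1\mathbf 1^t/n)^{1/2}$, with $G$ a standard normal $p\times q$ matrix. The last factor has singular values at least $\sqrt\delta$. Moreover,
$$P\big(s_{\min}(G)\le\epsilon\sqrt p\big)\le\Big(\frac{3\epsilon p}{p-q+1}\Big)^{p-q+1} \tag{7.7}$$
(Halko, Martinsson and Tropp 2011, Proposition A.3). For small fixed $\epsilon$ this is at most $4^{-n}$, and there are at most $2^n$ sets of columns. So, on an event $\mathcal E$ of probability tending to one, every set of $q$ columns has $s_{\min}\ge c\sqrt p$, and $\|X\|\le C\sqrt p$.

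*Reduction to the mean.* Put $L(b)=n^{-1}\sum_i\|y_i-b\|$ and $\varrho=E\|y_1\|$. Since $\sum_i y_i=0$,
$$\nabla L(0)=-n^{-1}\sum_iy_i\big(\|y_i\|^{-1}-\varrho^{-1}\big).$$
On $\mathcal E$ all $\|y_i\|$ are of order $\sqrt p$, and $\operatorname{Var}\|y_i\|\le C$. Therefore $\|\nabla L(0)\|=O_P((np)^{-1/2})$. For $\|b\|\le1$,
$$\nabla^2L(b)=\frac1n\sum_i\Big(\frac I{\|y_i-b\|}-\frac{(y_i-b)(y_i-b)^t}{\|y_i-b\|^3}\Big)\succeq\frac{c-C/n}{\sqrt p}\,I.$$
By convexity, the $L_1$-median is within $O_P(n^{-1/2})$ of $\bar x$. Changing the center thus changes $X$ by $O_P(1)$ in Frobenius norm.

Along a path of QR factorizations $A=QR$ one has $\|\dot Q\|_F\le\sqrt2\|\dot A\|_F/s_{\min}(A)$. This follows from $\dot AR^{-1}=\dot Q+Q\dot RR^{-1}$, since $Q^t\dot Q$ is skew and $\dot RR^{-1}$ is triangular. Uniformly over orders, the matrix of the first $q$ directions therefore changes by $O_P(p^{-1/2})$, and the matrix of scores by $O_P(1)$, in Frobenius norm. The scores of used observations are exactly zero for either center. So we may center at $\bar x$, provided we allow an error of Frobenius norm $O_P(1)$ in the other scores.

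*Two traces.* Let $z_1,z_2,\dots$ be independent $N(0,\Sigma)$, with Gram–Schmidt vectors $a_1,a_2,\dots$. Let $P_k$ be the projection orthogonal to $z_1,\dots,z_k$, and put
$$\alpha_k=\operatorname{tr}P_k\Sigma,\qquad \beta_k=\operatorname{tr}(P_k\Sigma P_k\Sigma),\qquad \rho_k=a_k^t\Sigma a_k=\frac{z_k^tP_{k-1}\Sigma P_{k-1}z_k}{z_k^tP_{k-1}z_k}.$$
Given the past, the numerator and denominator of $\rho_k$ have means $\beta_{k-1}$ and $\alpha_{k-1}$. By Bernstein's inequality,
$$P(\text{either deviates from its mean by more than }\eta p\mid z_1,\dots,z_{k-1})\le4e^{-c_\eta p}. \tag{7.8}$$

Let $k\le(1-\delta/2)p$, and take $\Sigma=\operatorname{diag}(\lambda_i)$. The matrix $D=(z_1,\dots,z_k)$ has rows $\sqrt{\lambda_i}\,g_i^t$, with $g_i$ standard normal. Put $M=D^tD$ and $M_i=M-\lambda_ig_ig_i^t$. The Sherman–Morrison formula gives
$$(P_k)_{ii}=(1+\lambda_ig_i^tM_i^{-1}g_i)^{-1}.$$
By (7.7), $\|M_i^{-1}\|=O_P(1/p)$. Also $g_i$ is independent of $M_i$, and $|\operatorname{tr}M_i^{-1}-\operatorname{tr}M^{-1}|\le\|M_i^{-1}\|$. Hence, with $\hat t=\operatorname{tr}M^{-1}$,
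$$\max_iE\big|(P_k)_{ii}-(1+\lambda_i\hat t)^{-1}\big|\to0.$$
Since $\operatorname{tr}P_k=p-k$, we get $\hat t=t_k+o_P(1)$. It follows that $\alpha_k=\tau_k+o_P(p)$.

Next, $\alpha_{k-1}-\alpha_k=\rho_k$, while $d\tau_k/dk=-r_k$. Both $\beta_k/\alpha_k$ and $r_k$ change by $O(1/p)$ per step. For $k\le q$, average $\rho_j$ over the next $[\eta p]$ steps and use (7.8). This gives $\beta_k/\alpha_k=r_k+O(\eta)+o_P(1)$. As $\eta$ is arbitrary, $\beta_k=r_k\tau_k+o_P(p)$. These limits hold along every sequence $k=k(n)\le q$.

On $\{s_{\min}(D)\ge c\sqrt p\}$, both $\alpha_k$ and $\beta_k$ are $C$-Lipschitz in $D$, because
$$\|P_k(D)-P_k(D')\|_F\le\sqrt2\,\|D-D'\|_F/s_{\min}(D).$$
Extend them to $C$-Lipschitz functions of all $D$. The limits just obtained identify the medians of these extensions up to $o(p)$. Gaussian concentration then gives, for large $n$ and all $k\le q$,
$$P\big(s_{\min}(D)\ge c\sqrt p,\ \ |\alpha_k-\tau_k|+|\beta_k-r_k\tau_k|>\eta p\big)\le e^{-c_\eta p^2}. \tag{7.9}$$

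*A fixed order.* Relabel the observations in this order, and put $h_l=((n-l)(n-l+1))^{-1/2}$. Let $H$ be the $n\times n$ Helmert matrix with $H_{ll}=(n-l)h_l$, $H_{lj}=-h_l$ for $j>l$, zeros below the diagonal, and last row zero.

The vectors $z_l=\sum_jH_{lj}x_j$, $l<n$, are independent $N(0,\Sigma)$. Add an independent copy $z_n$. Then $X=(z_1,\dots,z_n)H$. Since $H$ is triangular, the directions for this order are the $a_k$ above. Since $\|H\|\le1$, the singular value condition in (7.9) holds on $\mathcal E$.

Let $T$ be the $q\times n$ matrix with $T_{kj}=a_k^tz_j$ for $j>k$ and zeros elsewhere. Put $\theta_k=h_k\|P_{k-1}z_k\|$. The score $a_k^ty_j$ is zero for $j<k$, and
$$a_k^ty_j=-\theta_k+T_{kj}+\big(T(H-I)\big)_{kj}\qquad(j>k). \tag{7.10}$$
Fix $\eta>0$. We claim that, on $\mathcal E$, each of the following fails with probability at most $e^{-cn^{3/2}}$ for large $n$.

(i) *For all but $\eta n$ indices $k\le q$, both $|\rho_k-r_k|$ and $|(n-k)\theta_k/\sqrt{\tau_k}-1|$ are at most $C\eta$.* The deviation in (7.8) occurs at more than $\eta n$ steps with probability at most $2^n(4e^{-c_\eta p})^{\eta n}$. At the other steps, apply (7.9).

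(ii) *$\|T(H-I)\|_F^2\le Cn^{3/2}\log n$.* For unit vectors $b,b'$,
$$b^tTb'=\sum_jb_j'\Big(\sum_{k<j,\,k\le q}b_ka_k\Big)^tz_j.$$
This is a martingale with conditionally normal increments, whose conditional variances sum to at most $C$. A net argument gives $P(\|T\|>n^{3/4})\le e^{Cn-cn^{3/2}}$. Direct summation gives $\|H-I\|_F^2=O(\log n)$.

(iii) *For any fixed finite family $\mathcal G$ of Lipschitz functions,*
$$\sum_{k\le q}\max_{g\in\mathcal G}\Big|\sum_{j>k}\Big(g(T_{kj})-\int g\,dN(0,\rho_k)\Big)\Big|\le\eta n^2.$$
Fix a function and a sign for each $k$, which can be done in at most $C^n$ ways. Summing first over $k$ gives a martingale in $j$. Its $j$th increment is a $C\sqrt n$-Lipschitz function of $z_j$, because the $a_k$ are orthonormal. By Gaussian concentration, the martingale exceeds $\eta n^2$ with probability at most $e^{-c\eta^2n^2}$.

*All orders.* Since $n!\,e^{-cn^{3/2}}\to0$, statements (i)–(iii) hold for all orders at once with probability tending to one. Take for $\mathcal G$ piecewise linear approximations to indicators of half-lines, on a fine finite grid. The errors in (ii) and those due to the center have squared sum $o_P(n^2)$. They therefore change the averages of these functions negligibly for all but $o_P(n)$ indices $k$.

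By (7.10), the empirical law of the shifted scores $a_k^ty_j+\theta_k$, $j>k$, thus has Kolmogorov distance $\approx0$ from $N(0,r_k)$. Adding the $k-1$ zero scores and the single score with $j=k$ completes the proof. □

**Proof of Corollary 2:** Suppose that samples of size $n$ lie within Kolmogorov distance $o(1)$ of $(1-\varepsilon_n)\Phi+\varepsilon_n\Delta_{y_n}$, where $\varepsilon_n\to\varepsilon<1/2$ and $y_n\to y\in[0,\infty]$. Their medians converge. The distribution functions of the absolute deviations, and of the pairwise distances, then converge at continuity points. The limits are strictly increasing on $[0,\infty)$ and cross $1/2$ and $1/4$, respectively. Hence the MAD and $Q_n$ converge to $b_S(\varepsilon,y)$.

By compactness this convergence is uniform on $[0,1/2-\eta]\times[0,\infty]$, where $b_S$ is continuous. Apply it to the scores shifted by $\theta_k$ and divided by $\sqrt{r_k}$. Theorem 3 gives the claim for $k/n\le1/2-\eta$. For $k>[n/2]+1$ both sides are zero. At most $\eta n+2$ indices remain, and $\eta$ is arbitrary. □
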